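# Learning cancellative closed counting languages from a sufficient positive sample and membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—A closed counting language consists of the strings that lead a deterministic finite automaton back to its initial state and satisfy homogeneous linear equations on the number of uses of each transition. It is cancellative if it contains u whenever it contains uv and v. In this paper, a randomized algorithm is given that exactly identifies every cancellative closed counting language. It uses membership queries and any positive sample whose transition counts generate, over the integers, those of the whole language. Its running time is polynomial in the size of the sample, whatever the number of hidden equations and their coefficients. It returns an automaton with equations that has at most n⁴ states, where n is the minimum possible. It is also proved that, without cancellativity, no polynomial-time learner can guarantee any polynomial bound in n unless NP ⊆ BPP.

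Context-sensitive languages  Grammatical inference  Linear constraints  Counter automata  Membership queries  Closed contours

## 1. INTRODUCTION

Many context-sensitive patterns combine a finite-state structure with linear relations among numbers of repetitions. Alquézar and Sanfeliu⁽¹⁾ based their Augmented Regular Expressions (AREs) on this observation. They proposed to learn such patterns by inferring an automaton first and inducing the equations afterwards. The second stage is linear algebra, but the first is left to heuristics, and it faces two difficulties. A negative example does not reveal whether the automaton or the equations reject it. Moreover, an automaton that fits the data may be one on which the equations cannot be written.

Here both difficulties are overcome for the *cancellative closed counting languages*, a class modelled on closed contours. The learner receives a sufficient positive sample and may ask whether strings belong to the language. It sees no states or counter values, it is never told why a string is rejected, and it asks no equivalence queries. With high probability it finds both an automaton and the equations in polynomial time, with no bound on the number of equations. The equations concern total transition counts, so the instance-by-instance constraints of nested AREs are not covered.

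The method starts from the symmetries of the minimal automaton of the language, which is usually infinite. These can be computed before any equation is known, and the quotient by any abelian group of them carries the constraints.

The class and the main theorem are presented in Section 2. Section 3 shows how to compare hidden configurations, and Section 4 determines the symmetries. In Section 5 the automaton and the equations are inferred. Section 6 proves that cancellativity cannot simply be dropped. Earlier work is discussed in Section 7.

## 2. CLOSED COUNTING LANGUAGES

### 2.1. Definition and examples

The empty string is denoted by λ.

*Definition 2.1.* A *closed counting automaton* (CCA) is a tuple A = (Σ, Q, δ, q₀, ω). Its *skeleton* (Σ, Q, δ, q₀) is a deterministic finite automaton with a partial transition function δ. The map ω assigns a *weight* in ℤᵈ to each transition, and the weight of a path is the sum over its transitions. The *closed counting language* L(A) consists of the strings that label a path of weight zero from q₀ to q₀.

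Let E be the set of transitions. If w is readable from q, its *count vector* #(q,w) ∈ ℤᴱ records how often each transition is used. We write #(w) for #(q₀,w). Weight zero amounts to d linear equations on #(w).

*Definition 2.2.* A closed counting language L is *cancellative* if uv ∈ L and v ∈ L imply u ∈ L.

Thus a closed contour remains closed when a closed contour is removed from its end. The corresponding property at the beginning holds for every CCA. The following languages are cancellative.

1. *Closed contours in a relative chain code.* Let a advance a pen by one unit, and let l and r turn it through a right angle. The strings that restore its position and heading are accepted with four states and two equations. Those in a\*la\*la\*la\*l are the rectangles aⁱlaʲlaⁱlaʲl, so the language is not context-free.
2. *The word problem of any finitely generated group with an abelian subgroup of finite index.* The states are the cosets of a free abelian subgroup of finite index, in which the weights lie. This includes the crystallographic groups of every dimension.
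3. *Lists of patterns.* Take any deterministic automaton with linear equations on its counts. Add a new initial state, left by a symbol ⟨ and entered from the final states by a symbol ⟩ whose weight carries the constant terms. The result accepts the lists ⟨w₁⟩…⟨wₖ⟩ whose members are accepted by the automaton and satisfy the equations on average. Examples and queries then concern such lists.

### 2.2. The learning problem

*Definition 2.3.* A finite set S ⊆ L is a *sufficient sample* if, for some CCA accepting L, the vectors #(x) with x ∈ S generate the same subgroup of ℤᴱ as those with x ∈ L.

Sufficient samples exist because subgroups of ℤᴱ are finitely generated, and they stay sufficient when examples are added. The condition is the integer version of the spanning condition needed to induce the equations from examples when the skeleton is known. We include λ in S and let m be the sum of |x|+1 over x ∈ S.

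**Theorem 2.1.** *There is a randomized algorithm that, given 0 < ε < 1/2, a sufficient sample of a cancellative closed counting language L, and membership queries to L, runs in time polynomial in m and log(1/ε). With probability at least 1−ε, it returns a CCA for L with at most n⁴ states, where n is the least number of states of a CCA for L.*

The proof occupies Sections 3 to 5, and the algorithm is summarized in the Appendix.

The first example shows the plan. The states of its minimal automaton are the possible positions and headings of the pen. Translations and rotations of the grid are symmetries of this automaton. The quotient by all of them has one state, and it is useless because it gives al and la the same counts. The quotient by the translations, which commute, is the required four-state skeleton.

## 3. COMPARING HIDDEN CONFIGURATIONS

Fix a CCA A for which S is sufficient, and delete the states and transitions that no string of L uses. By sufficiency, every remaining transition is used by an example. Hence each state is reached by a member of the set P of prefixes of examples, and is led to q₀ by some suffix of an example. In particular, n ≤ |Q| ≤ m. We take Σ to be the set of symbols occurring in S.

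A *configuration* is a pair (q,x) ∈ Q×ℤᵈ reachable from o = (q₀,0), where each transition adds its weight to x. We write κy for the configuration reached from κ by reading y. Thus w ∈ L if and only if ow = o.

### 3.1. Return strings

**Lemma 3.1.** *In time polynomial in m and |u|, one can decide whether ou is defined and, if so, find a string z(u) with u z(u) ∈ L and |z(u)| ≤ m|u|.*

*Proof.* Set z(λ) = λ. Suppose that z(u) is known and that a is the next symbol. For every factorization pas of an example, query the string uasp z(u). A positive answer shows that oua is defined and supplies z(ua) = sp z(u).

Conversely, suppose that oua is defined. Some example pas uses the same transition at the displayed a. Then asp is a closed path of weight zero at the state of ou, so the corresponding query succeeds. □

It follows that every configuration can be reached from every other one.

**Lemma 3.2.** *If δ(q,y) and δ(q₀,y) are defined and equal, then q = q₀.*

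*Proof.* The string v = y z(y) belongs to L and leads q to q₀. Let p lead q₀ to q, and put t = z(pv). The strings pv and t are closed paths at q₀ with opposite weights, so tpv ∈ L. Cancellativity gives tp ∈ L, whence q = q₀. □

### 3.2. Refining a property of states

The next lemma is Angluin's method for representative samples,⁽²⁾ applied to an arbitrary observable property.

**Lemma 3.3.** *Let φ be a function on Q such that φ(δ(q₀,u)) can be computed from u in polynomial time. Call q and q′ equivalent if the same strings are readable from them and φ(δ(q,y)) = φ(δ(q′,y)) for every such string y. The quotient of the skeleton by this equivalence can be computed in polynomial time.*

*Proof.* Write φ(u) for φ(δ(q₀,u)), with a special value for unreadable u. Start with Y = {λ}, and let the *row* of u be the tuple of values φ(uy), y ∈ Y. While there are p,p′ ∈ P with equal rows and φ(pay) ≠ φ(p′ay) for some a ∈ Σ and y ∈ Y, add ay to Y.

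Each addition increases the number of distinct rows, so there are fewer than m additions. Since P reaches every state, equality of the final rows is preserved by all transitions. It is therefore the stated equivalence. The transitions of the quotient are read from the rows of the strings pa. □

The *range* of a state or configuration is the set of strings readable from it. Lemma 3.3 with a constant φ yields the automaton of ranges.

### 3.3. Probes

Two different configurations may share a return string, because their paths may merge. To obtain an exact test, we first read a string after which no further merging is possible.

For each range R, form a *probe* by concatenating ⌈m ln(m/ε)⌉ suffixes of examples. Each is drawn uniformly from the suffixes readable in the range reached so far from R. The probes are *good* if, for every state q, the path from q labelled by the probe of its range visits q₀.

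Whatever has been drawn before, the next suffix takes this path to q₀ with probability at least 1/m. A given state thus fails with probability at most ε/m, and the probes are good with probability at least 1−ε. We assume from now on that they are good. No other random choice is made.

*Definition 3.1.* We write κ ≈ κ′ if κ and κ′ have the same range and κe = κ′e, where e is the probe of that range.

This is an equivalence relation.

**Lemma 3.4.** *Let κ and κ′ have the same range, with probe e. If κey = κ′ey for some y, then κ ≈ κ′. Consequently, ou ≈ ou′ can be decided in polynomial time.*

*Proof.* Write e = e₁e₂, where κe₁ has state q₀. The string e₂y leads the states of κe₁ and κ′e₁ to the same state, so κ′e₁ also has state q₀ by Lemma 3.2. From there both paths use the same transitions. Their counters agree at the end, so κe₁ = κ′e₁, and κe = κ′e.

To decide ou ≈ ou′, compare the ranges and query u′e z(ue). □

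### 3.4. Types

For p ∈ P, let e be the probe of the range of op, and put ℓₚ = e z(pe) p. This is a closed path of weight zero at the state δ(q₀,p). Let W consist of

- all concatenations of at most six substrings of examples, and
- all strings ℓₚa with p ∈ P and a ∈ Σ.

The set W has polynomial size. For a configuration κ with state q, define

φ(q) = {(s,s′) ∈ W×W : κs and κs′ are defined and κs ≈ κs′}.  (1)

This depends only on q, because adding one vector to the counters of both sides does not affect ≈. It is computable by Lemma 3.4.

*Definition 3.2.* The *type* of a state is its class in Lemma 3.3 for the function (1). The type of a configuration is that of its state.

Write κ ≡ κ′ if the same strings lead κ and κ′ to o. This is the Myhill–Nerode equivalence of L.

**Lemma 3.5.** *We have κ ≡ κ′ if and only if κ and κ′ have the same type and κ ≈ κ′.*

*Proof.* Suppose that κ ≡ κ′. Their ranges agree, since every readable string extends to one leading to o. Lemma 3.4 gives κ ≈ κ′. The same argument gives κy ≈ κ′y for every readable y. Hence the values of (1) agree at κy and κ′y for all such y, and the types are equal.

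For the converse, we first show that the stated condition is preserved by each readable symbol a. Equality of types is preserved by definition. Choose p ∈ P reaching the state of κ. Since κℓₚ = κ, the pair (a,ℓₚa) belongs to (1) at κ, and therefore also at κ′. Since ℓₚ begins with the probe, κ′ℓₚ = κℓₚ. Thus

κ′a ≈ κ′ℓₚa = κℓₚa = κa.

Finally, a configuration related to o by ≈ has state q₀ by Lemma 3.2, and so equals o. Hence κy = o if and only if κ′y = o. □

## 4. SYMMETRIES OF THE MINIMAL AUTOMATON

Let 𝓜 be the automaton of configurations modulo ≡. It is the minimal automaton of L without its dead state, and so it depends only on L. We call its states *vertices*. Each vertex has a type by Lemma 3.5.

A *symmetry* is a permutation of the vertices that preserves readability and commutes with reading symbols. It need not fix o. Let N be the group of symmetries. Since 𝓜 is strongly connected, only the identity fixes a vertex; that is, N acts freely.

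Types were defined by finitely many tests. We now show that they account for all identities between paths.

### 4.1. Local moves

A *move at κ* replaces a string y₁sy₂ readable from κ by y₁s′y₂, where s,s′ ∈ W and κy₁s = κy₁s′ as configurations.

**Lemma 4.1.** *If κy = κy′, then y can be transformed into y′ by moves at κ.*

*Proof.* For each state q, choose an example p(q)s(q) whose prefix p(q) reaches q, with p(q₀) = s(q₀) = λ. The string s(q)p(q) is a closed path of weight zero at q, so inserting it at a visit to q is a move. For a transition η from q to q′ with symbol a, put g(η) = p(q) a s(q′). This is a closed path at q₀.

Suppose first that κ and κy have state q₀. Insertions between consecutive symbols turn any closed path η₁…ηₖ at q₀ into g(η₁)…g(ηₖ). Exchanging two adjacent factors is a move. Hence closed paths at q₀ with equal count vectors are connected by moves.

Now y z(y) and y′z(y) both belong to L. By sufficiency, #(y)−#(y′) is an integer combination of count vectors of examples. There are therefore concatenations x,x′ of examples with #(yx) = #(y′x′). Appending an example is a move, so y and y′ are connected.

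In general, let q and q′ be the states of κ and κy. Transform y into s(q)·p(q) y s(q′)·p(q′), and similarly for y′. The first case applies to the middle factors. □

**Theorem 4.1.** *Two vertices have the same type if and only if a symmetry maps one to the other.*

*Proof.* Let κ and κ′ have the same type. We claim that

κy ≡ κy′ implies κ′y ≡ κ′y′.  (2)

Consider first one move at κ, with κy₁s = κy₁s′. The pair (s,s′) belongs to (1) at κy₁, and hence at κ′y₁. Thus κ′y₁s ≈ κ′y₁s′. Both have the type of κy₁s, so they are equivalent by Lemma 3.5. Lemma 4.1 now proves (2) whenever κy = κy′.

If only κy ≡ κy′, then κy, κy′, κ′y and κ′y′ all have one type, and so one probe e. By Lemma 3.5, κye = κy′e, and the case just proved gives κ′ye ≡ κ′y′e. These two configurations have a common return string, so κ′y ≈ κ′y′ by Lemma 3.4. Lemma 3.5 completes the proof of (2).

By (2) and its counterpart with κ and κ′ exchanged, the map κy ↦ κ′y is well defined and injective on vertices. By strong connectivity it is everywhere defined and onto. It is the required symmetry.

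Conversely, symmetries preserve ranges. By Lemma 3.4, κs ≈ κs′ holds exactly when the two ranges agree and κse ≡ κs′e for their probe e. Hence symmetries preserve (1), and therefore types. □

### 4.2. Computing in the group of symmetries

Let c be the number of types.

**Lemma 4.2.** *The group N has a torsion-free abelian subgroup T of finite index j, with cj ≤ n.*

*Proof.* Take a CCA for L with n states and no unused transitions. It has a sufficient sample and good probes of its own, so Section 3 applies to it.

Let T be the set of weights of its closed paths at the initial state. By Lemma 3.1, T is a subgroup of some ℤᵈ. It acts on the configurations by addition to the counters, and this action commutes with reading symbols. Two configurations with the same state lie in one orbit, as is seen by following a common path to the initial state.

By Lemma 3.5, the action preserves ≡, and distinct configurations with the same state are inequivalent. Thus T is a subgroup of N with at most n orbits on 𝓜. By Theorem 4.1, N has c orbits. As N acts freely, each of them splits into [N:T] orbits of T. □

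The learner does not know T, but it can calculate in N. If ou has the type of o, let ν(u) be the symmetry that maps o to ou. Every symmetry has this form, and

ν(u)ν(v) = ν(uv),  ν(u)⁻¹ = ν(z(u)),  ν(u) = 1 ⇔ u ∈ L.  (3)

For each type α, choose an example p(α)s(α) whose prefix p(α) reaches type α, taking both parts empty for the type of o. The string s(α)p(α) fixes one vertex of type α, and hence all of them by Theorem 4.1. Inserting these strings between consecutive symbols of u shows that N is generated by the elements

ν(p(α) a s(β)),  (4)

one for each transition from α to β with symbol a in the automaton of types. By (3), one membership query decides whether a product of generators and their inverses is the identity.

## 5. INFERRING THE SKELETON AND THE CONSTRAINTS

### 5.1. Finding a large abelian subgroup

For a group H, let H′ be its commutator subgroup. We use three classical results.⁽³⁾

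- *Schur's theorem.* If the centre of H has finite index, then H′ is finite.
- *The three subgroups lemma.* If [[X,Y],Z] = [[Y,Z],X] = 1, then [[Z,X],Y] = 1.
- *The Chermak–Delgado theorem.* A finite group with an abelian subgroup of index b has a normal abelian subgroup of index at most b².

**Lemma 5.1.** *The coset table of an abelian subgroup M of N, of index at most j³, can be computed in polynomial time.*

*Proof.* Let C be the normal subgroup of elements of N with finitely many conjugates. It contains T; put i = [C:T]. The group C is finitely generated, and the centralizers of its generators have finite index, so C′ is finite by Schur's theorem. Since T is torsion-free, C′∩T = 1, and |C′| ≤ i.

Start with H = C. While H′ ≠ 1, choose K maximal among the normal subgroups of H properly contained in H′. Put J = H/K and U = H′/K. Then U = J′ is a finite minimal normal subgroup of J. Let Z be the centre of J if U is central, and the centralizer of U in J otherwise. Let D be the inverse image of Z in H. It is normal in H. Writing b = [H:(T∩H)D], we claim that

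D′ ⊆ K and [H:D] ≤ |U|b².  (5)

*Case 1: U is central.* Then Z is abelian and U has prime order p. Commutation induces a nondegenerate alternating bilinear form on J/Z, which is a finite vector space over the field with p elements. The form vanishes on the image of T∩H, so this image has at most half the dimension. Hence [H:D] ≤ b².

*Case 2: U is not central.* We have [[Z,J],Z] ⊆ [U,Z] = 1. By the three subgroups lemma, Z′ is central in J. It is thus a normal subgroup of J properly contained in U, so Z′ = 1.

If U is abelian, then J/Z is abelian and acts faithfully on U. An element of J/Z that fixes some u ≠ 1 fixes all conjugates of u, and these generate U. Thus u has trivial stabilizer, and [H:D] ≤ |U|.

If U is not abelian, then U∩Z = 1. Let X/Z be an abelian normal subgroup of the finite group J/Z. The normal subgroup X∩U embeds in X/Z, so it is abelian and therefore trivial. Hence X centralizes U, and X = Z. The Chermak–Delgado theorem, applied to the image of T∩H, gives [H:D] ≤ b². This proves (5).

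Replace H by D and repeat. Each round divides |H′| by at least |U|. It divides [H:T∩H] by b, because [H:T∩H] = b[D:T∩D]. The product of the values |U| over all rounds is therefore at most i, and so is the product of the values b. After at most log₂m rounds we obtain an abelian group M with

[N:M] ≤ [N:C]i³ ≤ j³.

It remains to implement these steps. An element of C has at most [N:C]|C′| ≤ j ≤ m conjugates in N. Membership in C is thus decided by enumerating conjugates until the list closes or has more than m elements.

A membership test for a subgroup of index at most m³ gives its coset table by breadth-first search. The table gives Schreier generators of length at most 2m³+1 in the generators (4) and their inverses.

To list H′, close {1} under conjugation by the generators of H and multiplication by their commutators. At most m elements appear, and each step adds only a polynomial amount to the word length. Equality tests give the multiplication table of H′ and the action of H on it. We find K by adding elements as long as the normal closure in H remains smaller than H′.

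Finally, h ∈ H belongs to D exactly when [h,x] ∈ K for all generators x of H in Case 1, or for all x ∈ H′ in Case 2. This is the membership test for the next round. □

### 5.2. The skeleton

Let B be the quotient of 𝓜 by M. Its states are pairs (α,Mν), standing for the M-orbit of the vertex ν(op(α)). A symbol a that leads type α to type β leads (α,Mν) to (β,Mνg), where g is the generator (4). So B is computable from the coset table. It is strongly connected and has at most cj³ states. In the rest of this section, E and # refer to B.

Choose a vertex κ(b) in each orbit b, taking o for the initial orbit. For a transition from b to b′ with symbol a, there is a unique μ ∈ M with κ(b)a = μ(κ(b′)). Since M is abelian, these labels extend to a homomorphism θ: ℤᴱ → M. For every path y from b to b′, induction gives

κ(b)y = θ(#(b,y))(κ(b′)) in 𝓜.  (6)

Hence w ∈ L if and only if w is a closed path at the initial state of B and θ(#(w)) = 1.

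### 5.3. The constraints

The examples need not use all the transitions of B, so the constraints are induced from the local identities instead. For each state b, take a string u reaching b. For all s,s′ ∈ W with ous ≡ ous′, form the vector

#(b,s) − #(b,s′).  (7)

The condition is decidable by Lemmas 3.4 and 3.5. It does not depend on u, since M consists of symmetries. Let Λ be the subgroup of ℤᴱ generated by the vectors (7).

**Lemma 5.2.** *A string w belongs to L if and only if it is a closed path at the initial state of B and #(w) ∈ Λ. The torsion subgroup F of ℤᴱ/Λ has at most j elements.*

*Proof.* By (6), θ is trivial on Λ, which proves the "if" part. If w ∈ L, Lemma 4.1 transforms w into λ by moves at o. Each move changes the count vector by a vector (7), so #(w) ∈ Λ.

Call τ ∈ ℤᴱ a *circulation* if its inflow equals its outflow at every state. The vectors (7) are circulations, and hence so is every vector representing an element of F.

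Suppose that τ is a circulation with θ(τ) = 1. Take a closed path y′ at the initial state that uses each transition so often that τ+#(y′) is positive. By Euler's theorem, τ+#(y′) = #(y) for a closed path y at the initial state. By (6), oy ≡ oy′. Thus yz and y′z belong to L for some z, and τ = #(yz)−#(y′z) ∈ Λ.

Consequently θ embeds F in N. A finite subgroup of N meets T trivially, so |F| ≤ j. □

*Proof of Theorem 2.1.* The Smith normal form of an integer matrix, together with its transformation matrices, is computable in polynomial time.⁽⁴⁾ It yields a homomorphism from ℤᴱ onto a group ℤᵏ×F with kernel Λ. Use the ℤᵏ component as the weight of each transition, and accumulate the F component in the state, starting from zero.

By Lemma 5.2, this CCA accepts L. It has at most cj³·j ≤ (cj)⁴ ≤ n⁴ states. When the probes are good, every step takes time polynomial in m and log(1/ε). A clock enforces the same bound when they are not. □

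## 6. LANGUAGES WITHOUT CANCELLATION

We now show that, for general closed counting languages, even finding a small skeleton is hard. This remains true if arbitrary nonlinear conditions on the counts are allowed.

*Definition 6.1.* A deterministic automaton *supports* L if it can read every string of L, and any two readable strings with equal count vectors are both in L or both outside L.

**Theorem 6.1.** *Fix an integer γ ≥ 1. Suppose that a randomized polynomial-time algorithm, given membership queries and a sufficient sample for any closed counting language L, returns with probability at least 2/3 an automaton that supports L and has at most n^γ states. Here n is as in Theorem 2.1, and the alphabet is part of the input. Then NP ⊆ BPP.*

*Proof.* Zuckerman⁽⁵⁾ proved that, for every fixed ε > 0, approximating the chromatic number of a graph with g vertices within a factor g^(1−ε) is NP-hard. Let a graph with vertex set V and g vertices be given. Put k = 2γ+2 and r = 4k². Below, "bounded" means bounded in terms of γ alone.

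*The language.* There are four kinds of symbols:

- *steps* a(i,v) and b(i,v), for 1 ≤ i ≤ r and v ∈ V, of weights +1 and −1 in a coordinate (i,v);
- *questions* [i,K], where 1 ≤ i ≤ r and K = (K₁,…,Kₖ) is a clique;
- *marks* t(l,μ), for 1 ≤ l ≤ k and 1 ≤ μ ≤ gᵏ;
- *answers* !μ, for 1 ≤ μ ≤ gᵏ.

Only steps have nonzero weight. A *test* is a string

[i,K] y b(1,v₁)…b(r,vᵣ) !μ,

where y is a string of marks and vᵢ = Kₗ for some l. It *passes* if the last mark in y with first index l exists and equals t(l,μ). Let L consist of the concatenations of steps and tests that have weight zero and do not end with a failing test. Membership in L is decidable in polynomial time.

*A colouring gives a CCA.* Let χ be a proper colouring of V onto ℤₕ. The automaton keeps a vector ρ ∈ (ℤₕ)ʳ. It adds χ(v) to ρᵢ on a(i,v), and subtracts it on b(i,v).

On a question [i,K], it selects the index l′ with χ(Kₗ′) = ρᵢ, or l′ = 1 if there is none. During the test it stores the question and l′, checks the format, and remembers the last mark with first index l′. Outside tests it keeps a flag, which is raised exactly when it has just finished a test whose answer did not match a remembered mark. The initial state has ρ = 0 and the flag lowered.

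A string of weight zero ends with ρ = 0. If it ends with the test displayed above, then ρ = (χ(v₁),…,χ(vᵣ)) before that test. The vertices of K have distinct colours, so l′ = l. The automaton therefore accepts L, and it has O(hʳg²ᵏ) states. If the chromatic number is at most g^(1/r) and g is large, it follows that

n^γ ≤ g^(γ(2k+2)) < g^(k²).  (8)

*A sufficient sample.* In this automaton, every reachable state is reached by a string of bounded length. Every readable string of bounded length has a completion of bounded length in L. Suppose that a bounded substring is replaced by another bounded one with the same end state and weight. The count vector then changes by the difference of the count vectors of two bounded strings of L.

Such replacements reduce every string of L to λ. First shorten each string of marks to at most one mark, and append a(1,v)b(1,v) for some v. Next, working from right to left, replace each test and the step after it by the r steps inside the test and that same step. Finally, commute and cancel adjacent steps.

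Hence the strings of L up to some bounded length form a sufficient sample. It can be listed in polynomial time without knowing χ.

*A supporting automaton gives a colouring.* Let B support L and have fewer than g^(k²) states. For **v** ∈ Vʳ put u(**v**) = a(1,v₁)…a(r,vᵣ). Let X be a set of tuples whose strings u(**v**) reach one state of B. We claim that no coordinate projection of X contains a clique of size k.

Suppose that the i-th projection contains a clique K. From the common state, B can read [i,K] followed by any string of marks. Choose marks y₀ that then lead to a state q in a terminal strongly connected component of the transitions on marks.

There are g^(k²) strings t(1,μ₁)…t(k,μₖ). Two distinct ones, y and y′, lead q to the same state. Let the marks y₁ lead from there back to q. Choose l such that y contains t(l,μ) and y′ does not, and choose **v** ∈ X with vᵢ = Kₗ. The strings

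u(**v**) [i,K] y₀y′y₁y b(1,v₁)…b(r,vᵣ) !μ,

u(**v**) [i,K] y₀yy₁y′ b(1,v₁)…b(r,vᵣ) !μ

have equal count vectors in B, but only the first belongs to L. This proves the claim.

Now let V′ ⊆ V have at least g^(1/2) vertices. Grouping the tuples of (V′)ʳ by the state they reach gives a set X with |X| ≥ |V′|ʳ/g^(k²). One of its projections has at least |V′|/g^(1/4) ≥ g^(1/4) vertices and no k-clique.

In a graph with no k-clique and at least s^(k−1) vertices, an independent set of size s can be found in polynomial time. This is clear for k = 2. For larger k, recurse into a neighbourhood of size at least s^(k−2) if there is one, and otherwise choose greedily.

We can thus remove independent sets of size s = ⌊g^(1/(4k))⌋ until fewer than g^(1/2) vertices remain. For large g, this colours the graph with at most g/s + g^(1/2) ≤ g^(1−1/r) colours.

Run the supposed learner and then this procedure, using g colours if the procedure fails. If the chromatic number is at most g^(1/r), the procedure succeeds with probability at least 2/3, by (8). Otherwise g colours are already within a factor g^(1−1/r) of the optimum. Zuckerman's theorem gives NP ⊆ BPP. □

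## 7. CONCLUSIONS

For cancellative closed counting languages, inferring an automaton and then its constraints can be made exact and polynomial, given a sufficient positive sample and membership queries. No informant is needed to explain rejections. For arbitrary closed counting languages, no polynomial-time method can guarantee a skeleton of polynomial size unless NP ⊆ BPP.

Several limitations remain. The degree of the polynomial is high, and no attempt has been made to lower it. Time is measured against the sample, whose strings may have to be long. The identification of general AREs from examples alone, raised by Alquézar and Sanfeliu,⁽¹⁾ is not settled here.

The model and the techniques have the following antecedents. CCAs are a special case of deterministic blind counter machines⁽⁶⁾ and Parikh automata.⁽⁷⁾ The connection between blind counters and virtually abelian groups is known.⁽⁸⁾ Cancellativity says that L is a biunitary submonoid, and Lemma 3.2 adapts a standard property of bifix codes.⁽⁹⁾ The labelling in (6) is the usual voltage description of a graph covering.⁽¹⁰⁾ The use of tuples of vertices to amplify a colouring gap follows Alekhnovich *et al.*,⁽¹¹⁾ and the recursion into neighbourhoods follows Wigderson.⁽¹²⁾

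Among learning results, Theorem 2.1 is closest in form to Angluin's⁽²⁾ identification of regular languages from a representative sample and membership queries. Constraints over *known* coordinates can be learned as integer lattices,⁽¹³⁾ or as hyperplanes in a fixed string-kernel space.⁽¹⁴⁾ Here the coordinates themselves are hidden. Yoshinaka and Clark⁽¹⁵⁾ learn certain multiple context-free languages with queries, in time that is polynomial when the dimension and rank of the grammars are fixed.

Searching for repetition in an infinite minimal automaton is also central to the learning of one-counter automata. Bruyère, Pérez and Staquet⁽¹⁶⁾ do so with queries that reveal the counter. Mathew, Penelle and Sreejith⁽¹⁷⁾ achieve polynomial time for one hidden counter, using membership queries and minimal counterexamples. Their automata may test the counter during a run, so their class and the present one are incomparable. To our knowledge, no earlier algorithm recovers both a hidden skeleton and an unbounded number of hidden counting constraints in polynomial time from a positive sample and membership queries.

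## APPENDIX

**Algorithm 1.** Identification of a cancellative closed counting language.

**Inputs:** A sufficient sample S, an error bound ε, and membership queries to L.

**Output:** With probability at least 1−ε, a CCA for L with at most n⁴ states.

**begin**

1. Compute the automaton of ranges (Lemmas 3.1 and 3.3).
2. Draw a probe for each range (Section 3.3).
3. Form W and compute the automaton of types (Section 3.4).
4. Form the generators (4) of the symmetry group N.
5. Compute an abelian subgroup M and its coset table (Lemma 5.1).
6. Build the quotient automaton B (Section 5.2).
7. Collect the vectors (7) and compute their Smith normal form.
8. Return B, with the torsion component stored in the states and the free component as weights.

**end**

## REFERENCES

1. R. Alquézar and A. Sanfeliu, Recognition and learning of a class of context-sensitive languages described by augmented regular expressions, *Pattern Recognition* **30**, 163–182 (1997).
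2. D. Angluin, A note on the number of queries needed to identify regular languages, *Inform. Control* **51**, 76–87 (1981).
3. I. M. Isaacs, *Finite Group Theory*. American Mathematical Society (2008).
4. R. Kannan and A. Bachem, Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix, *SIAM J. Comput.* **8**, 499–507 (1979).
5. D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, *Theory of Computing* **3**, 103–128 (2007).
6. S. A. Greibach, Remarks on blind and partially blind one-way multicounter machines, *Theoret. Comput. Sci.* **7**, 311–324 (1978).
7. F. Klaedtke and H. Rueß, Monadic second-order logics with cardinalities, *Proc. ICALP*, 681–696 (2003).
8. M. Elder, M. Kambites and G. Ostheimer, On groups and counter automata, *Int. J. Algebra Comput.* **18**, 1345–1364 (2008).
9. J. Berstel, D. Perrin and C. Reutenauer, *Codes and Automata*. Cambridge University Press (2010).
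10. J. L. Gross and T. W. Tucker, *Topological Graph Theory*. Wiley (1987).
11. M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans and T. Pitassi, The complexity of properly learning simple concept classes, *J. Comput. System Sci.* **74**, 16–34 (2008).
12. A. Wigderson, Improving the performance guarantee for approximate graph coloring, *J. ACM* **30**, 729–735 (1983).
13. D. Helmbold, R. Sloan and M. K. Warmuth, Learning integer lattices, *SIAM J. Comput.* **21**, 240–266 (1992).
14. A. Clark, C. Costa Florêncio and C. Watkins, Languages as hyperplanes: grammatical inference with string kernels, *Machine Learning* **82**, 351–373 (2011).
15. R. Yoshinaka and A. Clark, Polynomial time learning of some multiple context-free languages with a minimally adequate teacher, *Proc. Formal Grammar* (2010).
16. V. Bruyère, G. A. Pérez and G. Staquet, Learning realtime one-counter automata, *Proc. TACAS* (2022); arXiv:2110.09434.
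17. P. Mathew, V. Penelle and A. V. Sreejith, Learning deterministic one-counter automata in polynomial time, *Proc. LICS* (2025); arXiv:2503.04525.
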